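# State Aggregation Makes Phased TD(λ) Nearly Minimax Optimal on Every Finite-Horizon Markov Chain

Claude

*Autonomous unpublished manuscript*

**Keywords:** temporal-difference learning, eligibility traces, generalization, state aggregation, minimax risk

## Summary

Tabular TD(λ) can be updated quickly, but it learns nothing about states that it has not visited. A basis is needed for that purpose, and one might expect the statistically best bases to be dense and slow.

In this paper we show that indicator functions suffice, up to logarithmic factors. We consider an arbitrary finite-horizon Markov chain with unknown nonnegative Markov rewards and values at most 1, and we measure the on-policy mean squared error. From the transition probabilities and the number of episodes we construct a random state aggregation. Tabular TD(λ) is run on the aggregated states in logarithmically many phases with decreasing λ. For every such chain and every sample size, its worst-case error over rewards is within a polylogarithmic factor of that of the best estimator, even one that knows the chain and has unlimited computation.

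We also give a formula that determines this optimal error for each chain, up to polylogarithmic factors. Both results hold even when almost all states are never visited.

## 1. Introduction

### 1·1 Background

TD(λ) [Sutton 88] passes each prediction error back to earlier states through eligibility traces. Katayama and Kobayashi [Katayama 99] showed how to carry out its tabular updating exactly in logarithmic time; see also [Wiering 98]. They closed with the remaining difficulty: a table converges slowly when there are many states, so fast updating must be combined with adequate bases. Haar bases on an interval were treated in [Katayama 00].

This leaves a general question. Does every chain have a basis that permits fast updating and generalizes about as well as anything can? The two requirements appear to conflict. Fast updating asks for few active features per state, whereas the usual bases derived from the dynamics are dense. The sparsest basis, a state aggregation, also destroys the Markov property on which bootstrapping relies.

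We answer the question affirmatively for finite-horizon prediction. Let the chain have $n$ states and horizon $H$, and let $N$ episodes be observed. Rewards are Markov and nonnegative, with values at most 1. Let $M_N$ be the least worst-case on-policy mean squared error attainable by an estimator that knows the chain. We define an explicit quantity $\Phi_N$ of the chain and prove

$$
\frac{\Phi_N}{C\log^5(2nN)}\;\le\; M_N\;\le\;\sup_{\text{rewards}}E\|\hat V-V\|^2\;\le\; C\log^5(2NH)\,\Phi_N . \tag{1}
$$

Here $C$ is an absolute constant, and $\hat V$ is the output of phased TD(λ) on a random aggregation. The aggregation is computed from the transition probabilities and $N$, without any reward. We assume no mixing, reversibility, low rank, smoothness or coverage.

### 1·2 Outline

**Chapter 2** sets up the problem, defines $\Phi_N$ and reviews earlier work. **Chapter 3** presents the method and the ideas behind it. **Chapter 4** applies it to random walks and to Sarsa(λ). **Chapter 5** discusses its scope. The theorem is stated formally in **Chapter A** and proved in **Chapter B**.

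## 2. The Statistical Complexity of Value Prediction

### 2·1 The definition of the problem

**[1] Chains and tasks**

The state set $Y$ is a disjoint union of finite layers $Y_1,\dots,Y_H$, and $n=|Y|$. An episode is a Markov chain $y_1,\dots,y_H$ with $y_t\in Y_t$. Any finite-horizon chain takes this form once time is included in the state. For $t>H$ we put $y_t=\bot$, and all functions vanish at $\bot$.

Let $\mu(y)>0$ be the probability that an episode visits $y$. Let $p(y,z)$ be the probability that the chain started at $y$ visits $z$, with $p(y,y)=1$. Define

$$
Pf(y)=E[f(y_{t+1})\mid y_t=y],\qquad Gw(y)=\sum_{j\ge0}P^jw(y)=\sum_z p(y,z)w(z).
$$

We call $w$ *admissible* if $w\ge0$ and $Gw\le1$, and we then call $Gw$ a *value function*. Equivalently, $f$ is a value function if $0\le f\le1$ and $Pf\le f$.

A *task* assigns to each state a reward distribution on $[0,1]$ such that the mean reward $\bar r$ is admissible. Given the states, the rewards $r_t$ are independent. The value function of the task is $V=G\bar r$. This covers a single reward at the end of the episode as well as rewards of size $1/H$ at every step.

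**[2] Minimax risk**

We use the on-policy inner product

$$
\langle f,g\rangle=\frac1H\sum_y\mu(y)f(y)g(y),\qquad \|f\|^2=\langle f,f\rangle .
$$

The operator $P$ does not increase this norm. For a fixed chain and $N$ independent episodes, let

$$
M_N=\inf_{\hat V}\ \sup_{\text{tasks}}\ E\|\hat V-V\|^2 . \tag{2}
$$

The infimum is over all estimators, which may be randomized and may depend on the chain in any way.

**[3] Predictability**

Put $h(y,z)=p(y,z)/\mu(z)$. For a resolution $D\ge1$, let $\psi(x)=x^2/(x+D)$. For $z\in Y_t$ and $0\le j<t$, define

$$
b_j(z)=\sum_{y\in Y_{t-j}}\mu(y)\,\psi(h(y,z))
=E\left[\frac{h(y_{t-j},z)}{h(y_{t-j},z)+D}\ \middle|\ y_t=z\right],
$$

and put $b_j(z)=0$ for $j\ge t$. The *predictability* of the chain is

$$
\Phi_D=E\Big[\max_{1\le t\le H}c(y_t)\Big],\qquad\text{where}\quad c(z)=\frac1H\sum_{j\ge0}b_j(z). \tag{3}
$$

If $h(y,z)\gg N$, one run from $y$ is more likely to reach $z$ than all $N$ episodes together. For $D=N$, therefore, $c(z)$ is roughly the fraction of an episode during which $z$ can be foreseen more sharply than the data resolve.

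The function $\psi$ is convex. Also, $h(\cdot,z)=Ph(\cdot,z)$ on the layers before $z$, and its $\mu$-mean on each layer up to that of $z$ is 1. By Jensen's inequality, $b_j(z)$ is nonincreasing in $j$ and is at least $1/(D+1)$ for $j<t$. Together with $(x+N)/(x+D)\le N/D$ for $D\le N$, this gives

$$
(j+1)b_j\le Hc,\qquad \frac1{D+1}\le\Phi_D\le1,\qquad \Phi_D\le\frac ND\Phi_N\quad(D\le N). \tag{4}
$$

### 2·2 Conventional approaches

**[1] Tabular methods**

Sharp instance-dependent analyses of tabular TD are given in [Khamaru 21] and [Cheikhi 23]. They concern the regime in which every state is sampled, so they do not address generalization to unseen states.

**[2] TD(λ) with a given basis**

The error of the limit of linear TD(λ) is bounded by a multiple of the best approximation error [Tsitsiklis 97]. For fixed $\lambda<1$ this multiple grows with the horizon, and optimal factors of this kind are studied in [Mou 20].

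The closest minimax results are those for kernel TD in [Duan 21] and [Duan 22]. There the kernel is given, and optimality is over a class of processes adapted to it. They do not say which basis a particular chain needs.

**[3] Bases constructed from the chain**

The successor representation [Dayan 93] and proto-value functions [Mahadevan 07] are computed from the dynamics without rewards, as our aggregation is. [Le Lan 22] bounds the risk of Monte Carlo regression on such bases by approximation error and effective dimension. [Le Lan 23] studies which subspaces give the least error averaged over rewards. These bases are dense in general. Aggregations have been learned under a low-rank assumption [Duan 19].

We know of no earlier result that determines $M_N$ for every chain up to logarithmic factors, or that attains it with a sparse basis.

## 3. Novel Approach: phased TD(λ) on a random aggregation

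### 3·1 The aggregation

An *aggregation* partitions each layer into *cells*. Let $Kf$ be the function obtained by replacing $f$ on each cell with its $\mu$-weighted mean. Thus $K$ is an orthogonal projection.

A cell must be large enough to be visited, yet the unknown value function should be nearly constant on it. We construct a random aggregation such that

$$
\mu(A)\ge\frac1{4D}\ \text{ for every cell }A,\qquad E\|f-Kf\|^2\le C\log(2H)\,\Phi_D\ \text{ for every value function }f. \tag{5}
$$

The construction has two stages. First, each state receives a random partner in its own layer. We run the chain forward until its origin has become uncertain at resolution $D$, and then sample an origin backward. On average, every value function takes similar values at partners.

Second, we turn partners into cells by clustering with a lower bound on cell size [Aggarwal 06], using a greedy ball rule like that of [Mettu 03]. Matrix multiplicative weights [Arora 07] makes the resulting distribution good for all functions at once. This passage from one metric to an oblivious distribution follows the idea of [Räcke 08].

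### 3·2 The learning algorithm

The learner sees only cells and rewards. It is shown in Fig. 1. Phased updating and decreasing schedules for λ were studied in [Kearns 00].

> Put $L=\lceil\log_2H\rceil$, $N_0=\lfloor N/(L+2)\rfloor$, $\lambda_{L+1}=1$, and $\lambda_i=1-2^{-i}$ for $0\le i\le L$.
> Each cell holds a value $U$, a trace $T$, a sum $W$ and a count $m$. Initially $U=0$.
>
> **[Phase $i$, for $i=L+1,L,\dots,0$]**
> 1. Set $W\leftarrow0$ and $m\leftarrow0$.
> 2. For each of $N_0$ new episodes, set $T\leftarrow0$. Then for $t=1,\dots,H$, with $A$ the cell of $y_t$:
>    - $T\leftarrow\lambda_iT$, $\ T(A)\leftarrow1$, $\ m(A)\leftarrow m(A)+1$;
>    - $\delta\leftarrow r_t+U(y_{t+1})-U(y_t)$, $\ W\leftarrow W+\delta T$.
> 3. For each cell with $m(A)>0$, set $U(A)\leftarrow U(A)+W(A)/m(A)$.
>
> **[Output]** $\hat V=\min(U,1)$.

**Fig. 1** Phased TD(λ) on an aggregation. $U(y)$ denotes the value of the cell of $y$.

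Each phase adds the aggregation error once. Since there are only $L+2$ phases, this error is never multiplied by a power of $H$.

The sampling error is more delicate. A cell may receive only logarithmically many visits per phase, so the early estimates are very noisy. The next phase averages this noise over the futures of each state, and the part that survives is governed by the functions $b_j$. However, noisy targets also create fresh noise, and cells can carry it into regions where averaging is weak. We control this feedback with weights that are themselves value functions, so that (5) applies to the weights as well as to $V$.

### 3·3 The complexities of the proposed method

The aggregation is computed once and serves for all tasks. This takes polynomially many arithmetic operations and symmetric eigendecompositions.

Afterwards the transition probabilities can be discarded. The learner keeps one label of $O(\log(2N))$ bits per state, and a table with $O(N)$ cells per layer.

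The updating of $T$ and $W$ has the form treated in [Katayama 99], whose tree performs it online in time logarithmic in the number of cells. Since $U$ is fixed within a phase, one may instead make a backward pass after each episode. The whole algorithm then takes constant amortized time per step.

## 4. Application of the proposed method

### 4·1 Random walks

Consider the lazy simple random walk on the torus $(\mathbb Z/s\mathbb Z)^d$ with a uniform start. Let $d\ge3$, $s\ge3$, $H=s^2$ and $N\le s^d/2$. Constants in this section depend on $d$.

For $j<H$, the $j$-step transition probabilities are $O((j+1)^{-d/2})$. With probability at least $3/4$, the walk ends among $O((j+1)^{d/2})$ points near its start. Hence, at resolution $N$,

$$
b_j\asymp\min\Big\{1,\frac1N\Big(\frac H{j+1}\Big)^{d/2}\Big\},\qquad \Phi_N\asymp N^{-2/d}.
$$

By (1), both $M_N$ and the worst-case risk of Fig. 1 are $N^{-2/d}$ up to logarithmic factors. A table over the original states has constant worst-case risk, because each state is unvisited with probability at least $1/2$.

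Bootstrapping is also needed. Suppose that we keep $\lambda=1$, that is, we average the returns in each cell of some aggregation chosen without the rewards. Give a terminal Bernoulli reward with mean $\frac12+\frac14\cos(2\pi x_a/s+\varphi)$ at position $x$, where the coordinate $a$ and the angle $\varphi$ are uniformly random. On every layer, $V$ is a cosine whose amplitude is bounded below.

A cell $A$ then has mean squared error $\Omega(1/(1+N\mu(A)))$ from sampling, which is constant for a singleton. Any larger cell has mean squared distance $\Omega(|A|^{2/d})$ between its points, and hence approximation error $\Omega(\mu(A)^{2/d})$. One of these errors is always $\Omega(N^{-2/(d+2)})$, so the optimal exponent is missed.

### 4·2 Sarsa(λ)

Under a fixed Markov policy, the state-action pairs form a chain of the kind in Sec. 2·1. Applied to it, Fig. 1 is a phased Sarsa(λ) on aggregated pairs, and (1) holds for the action values of that policy.

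## 5. Discussion and Conclusion

### 5·1 Discussion

The infimum in (2) includes kernel methods, neural networks and planning with the true model. In the worst case over rewards, none of them improves on aggregated TD(λ) by more than a factor $O(\log^{10}(2nN))$. We have not optimized the exponent.

The comparison is made for each chain separately, but not for each reward function: another method may do better on a particular task. The guarantee is in expectation over the aggregation and the episodes, for a task fixed in advance. Our construction of the aggregation needs the transition probabilities and $N$. Lemma 4 also applies to aggregations obtained in other ways, provided that they have large cells and small approximation error.

### 5·2 Conclusion

For every finite-horizon chain, the predictability $\Phi_N$ gives the minimax risk (2) up to polylogarithmic factors. Phased TD(λ) attains that risk, up to such factors, with one active feature per state. In this setting, fast updating and nearly optimal generalization are compatible.

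We have not treated discounted problems with time-independent rewards, constant step sizes, or control. Learning the aggregation from few reward-free episodes is also left open.

## Appendix

## A. A proof of the near-optimality of the algorithm in Fig. 1

### A·1 Theorem

Put $\ell=\lceil\log_2(4NH)\rceil$, so that $\ell\ge L+2$. The letter $C$ denotes an absolute constant that may change from line to line. The absolute constant $C_0$ is fixed in Lemma 4.

**[Theorem 1]** The following hold for every chain of Sec. 2·1 and every $N\ge1$.

(a) For every $D\ge1$ there is a random aggregation satisfying (5). It can be sampled from the chain and $D$ with $\mathrm{poly}(n,D)$ arithmetic operations and symmetric eigendecompositions.

(b) With this aggregation for $D=\max\{1,N_0/(C_0\ell)\}$, Fig. 1 satisfies $E\|\hat V-V\|^2\le C\ell^5\Phi_N$ for every task.

(c) $M_N\ge\Phi_N/(C\log^5(2nN))$.

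The proof is arranged as follows.

1. Lemma 1 constructs the weights.
2. Lemma 2 constructs the partners.
3. Lemma 3 turns partners into cells.
4. Lemma 4 bounds the error of Fig. 1.
5. Lemma 5 gives the lower bound.

In Lemmas 1–4, $b_j$, $c$ and $\Phi$ are taken at resolution $D$.

## B. Lemmas and their proofs

For $j\ge1$, write $\Delta_jf(y)=E[(f(y_{t+j})-f(y_t))^2\mid y_t=y]$.

**[Lemma 1]** (a) If $f$ is a value function, then $\Delta_jf/(2j)$ is admissible.

(b) For every $u>0$ there is a value function $g_u$ such that, for all admissible $w$ and all $j\ge1$,

$$
g_u^2\ge\min\{1,Hc/u\},\qquad \langle g_u^2,w\rangle\le\frac{4\Phi}u,\qquad \langle1,\Delta_jg_u\rangle\le\frac{8j\Phi}u. \tag{B.1}
$$

≪Proof≫ (a) Let $f=Gw$. Expanding the square gives

$$
\Delta_jf=2f\,(f-P^jf)-(I-P^j)(f^2).
$$

The operator $G(I-P^j)=\sum_{k<j}P^k$ preserves nonnegativity. Therefore

$$
G\Delta_jf\le2\sum_{k<j}G(f\cdot P^kw). \tag{B.2}
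$$

Since $f\le1$ and $GP^kw=P^kf\le1$, the right side is at most $2j$.

(b) Define

$$
g(y)=g_u(y)=E\Big[\max_{t\le s\le H}\min\{1,Hc(y_s)/u\}^{1/2}\ \Big|\ y_t=y\Big].
$$

Then $0\le g\le1$, $Pg\le g$, and the first inequality of (B.1) holds. Let $F_t=\max_{s\le t}g(y_s)$ and $F_0=0$. The process $g(y_t)$ is dominated by the martingale obtained by taking the maximum over all $s$ and conditioning on $y_1,\dots,y_t$. Doob's $L^2$ inequality gives

$$
EF_H^2\le4H\Phi/u .
$$

For any nondecreasing adapted process $Z$ with $Z_0=0$, summation by parts and the Markov property give

$$
E\sum_tZ_tw(y_t)=E\sum_t(Z_t-Z_{t-1})\,Gw(y_t). \tag{B.3}
$$

Taking $Z=F^2$ yields $H\langle g^2,w\rangle\le EF_H^2$, which is the second inequality.

For the third, write $g=Gw'$ and note that $H\langle1,\phi\rangle=E\,G\phi(y_1)$ for every $\phi$. By (B.2), and then (B.3) with $Z=F$,

$$
H\langle1,\Delta_jg\rangle\le2\sum_{k<j}E\sum_tg(y_t)w'(y_{t+k})
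\le2j\,E\sum_tF_tw'(y_t)
=2j\,E\sum_t(F_t-F_{t-1})g(y_t).
$$

The last expression is at most $2j\,EF_H^2$. □

**[Lemma 2]** Each layer has a Markov kernel $\kappa$ with $\kappa(y,y')\le2D\mu(y')$ such that the forms

$$
\mathcal E_t(f)=\sum_{y,y'\in Y_t}\mu(y)\kappa(y,y')\,|f(y)-f(y')|^2
$$

satisfy $\frac1H\sum_t\mathcal E_t(f)\le C(L+1)\Phi$ for every value function $f$.

≪Proof≫ (1) *The kernel.* Start the chain at $y_t=y$ and inspect the lags $0,1,2,4,\dots,2^L$. Let $J$ be the first lag with $t+J>H$ or $b_J(y_{t+J})\le1/4$. Put $z=y_{t+J}$.

If $z=\bot$, draw $y'$ from $\nu=\mu|_{Y_t}$. Otherwise let $\nu(y')=\mu(y')h(y',z)$ be the backward law on $Y_t$ given $z$, and draw $y'$ from $\nu$ conditioned on $h(y',z)<D$. Here

$$
\nu\{h(\cdot,z)\ge D\}\le2b_J(z)\le1/2 .
$$

In both cases the law of $y'$ is therefore at most $2\nu$ and at most $2D\mu$. Let $\kappa(y,\cdot)$ be the overall law of $y'$.

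(2) *Its cost.* If $J=0$, then $y'=y$. Fix a lag $j\ge1$, let $j'=\lfloor j/2\rfloor$ be the preceding lag, and put $g=g_{j/8}$. On the event $J=j$ we have $b_{j'}(y_{t+j'})>1/4$. By (4), $Hc(y_{t+j'})\ge j/8$, so $g(y_{t+j'})=1$.

Let $x$ be drawn from the unconditioned backward law on $Y_t$ given $y_{t+j}$, independently of the rest of the episode. The event $J=j$ contributes to $\mathcal E_t(f)$ at most

$$
2E\big[g(y_{t+j'})^2(f(y_t)-f(x))^2\big]
\le4\sum_{v\in\{y_t,x\}}E\big[g(y_{t+j'})^2(f(v)-f(y_{t+j}))^2\big].
$$

For either choice of $v$, the pair $(v,y_{t+j})$ has the law of $(y_t,y_{t+j})$. Differences of $f$ are at most 1 in absolute value, and

$$
g(y_{t+j'})^2\le3\big[g(v)^2+(g(v)-g(y_{t+j}))^2+(g(y_{t+j})-g(y_{t+j'}))^2\big].
$$

After averaging over $t$, the contribution is thus at most

$$
24\big[\langle g^2,\Delta_jf\rangle+\langle1,\Delta_jg\rangle+\langle1,\Delta_{j-j'}g\rangle\big].
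$$

By Lemma 1, each of the three terms is at most $64\Phi$. There are $L+1$ positive lags. □

**[Lemma 3]** Fix a layer $Y_t$ and a Markov kernel $\kappa(y,y')\le2D\mu(y')$ on it. Write $|f|_\mu^2=\sum_{y\in Y_t}\mu(y)|f(y)|^2$. There is a random partition of $Y_t$, with all cells of mass at least $1/(4D)$, such that every real function $f$ satisfies

$$
E|f-Kf|_\mu^2\le24\,\mathcal E_t(f)+\frac3D|f|_\mu^2 .
$$

≪Proof≫ (1) *One vector-valued function.* Let $F$ map $Y_t$ into a Euclidean space, and measure distances between states through $F$. Let $\rho(y)$ be the least radius for which the closed ball about $y$ has mass at least $1/(4D)$. The open ball of that radius has $\kappa(y,\cdot)$-probability at most $1/2$. Hence

$$
\rho(y)^2\le2\sum_{y'}\kappa(y,y')|F(y)-F(y')|^2 .
$$

Scan the states in nondecreasing order of $\rho$. Make $y$ a centre if no earlier centre lies within distance $2\rho(y)$. Then assign each state to a nearest centre.

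Distinct centres $a,a'$ are more than $2\max\{\rho(a),\rho(a')\}$ apart. The cell of $a$ therefore contains its ball of radius $\rho(a)$ and has the required mass. Every $y$ is within $2\rho(y)$ of its centre. Since means minimize squared error,

$$
|F-KF|_\mu^2\le8\,\mathcal E_t(F). \tag{B.4}
$$

(2) *All functions.* Let $Q$ be the positive definite matrix of the form $8\mathcal E_t(f)+|f|_\mu^2/D$. For a partition $\pi$, let $Q_\pi$ be the matrix of $|f-Kf|_\mu^2$, and put $B_\pi=Q^{-1/2}Q_\pi Q^{-1/2}$. Then $0\preceq B_\pi\preceq DI$.

Given $X\succeq0$, apply (B.4) to the rows of $Q^{-1/2}X^{1/2}$. This gives a partition with $\operatorname{tr}(XB_\pi)\le\operatorname{tr}X$. Choose $\pi_s$ in this way for

$$
X_s=\exp\Big(\frac1D\sum_{k<s}B_{\pi_k}\Big),\qquad s=1,\dots,q,\quad q=\lceil D\ln(2n)\rceil .
$$

The Golden–Thompson inequality states that $\operatorname{tr}e^{X+X'}\le\operatorname{tr}(e^Xe^{X'})$ for symmetric matrices. Together with $e^x\le1+2x$ on $[0,1]$, it gives $\operatorname{tr}X_{s+1}\le(1+2/D)\operatorname{tr}X_s$.

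The largest eigenvalue of $\frac1D\sum_{s\le q}B_{\pi_s}$ is therefore at most $\ln n+2q/D\le3q/D$. Thus $\frac1q\sum_sQ_{\pi_s}\preceq3Q$, and a uniformly chosen $\pi_s$ has the stated property. □

**[Lemma 4]** There is an absolute constant $C_0$ with the following property. Suppose that $D=N_0/(C_0\ell)\ge1$. Let a random aggregation, independent of the episodes, have all cells of mass at least $1/(4D)$. Suppose that $E\|f-Kf\|^2\le\alpha$ for every value function $f$. Then for every task, Fig. 1 satisfies

$$
E\|\hat V-V\|^2\le C\ell^2(\alpha+\Phi).
$$

≪Proof≫ We fix the aggregation until the last step. Put $\varepsilon=D/N_0=1/(C_0\ell)$, and assume $C_0\ge384$. The constants $C$ in this proof do not depend on $C_0$.

(1) *The error recursion.* Let $U_i$ be the table after phase $i$, with $U_{L+2}=0$, and put $e_i=U_i-V$. Write $\delta_t^*=r_t+V(y_{t+1})-V(y_t)$. For a visited cell $A\subset Y_t$, the value $U_i(A)$ is the sample mean, over the episodes with $y_t\in A$, of the λ-return

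$$
\begin{aligned}
R&=\sum_{j\ge0}\lambda_i^j\big[r_{t+j}+(1-\lambda_i)U_{i+1}(y_{t+j+1})\big]\\
&=V(y_t)+\sum_{j\ge0}\lambda_i^j\delta^*_{t+j}+(1-\lambda_i)\sum_{j\ge1}\lambda_i^{j-1}e_{i+1}(y_{t+j}).
\end{aligned} \tag{B.5}
$$

We analyse an ideal run in which an unvisited cell receives the expectation of $R$ given $y_t\in A$ and the earlier phases. There are at most $4DH\le2^\ell$ cells. The ideal and actual runs therefore differ with probability at most $\ell2^\ell e^{-C_0\ell/4}\le1/N$.

Put $\beta=KV-V$ and $P_i=(1-\lambda_i)\sum_{j\ge1}\lambda_i^{j-1}P^j$, so that $P_{L+1}=0$. Also put $P_{-1}=I$. By (B.5),

$$
e_i=\beta+KP_ie_{i+1}+\xi_i, \tag{B.6}
$$

where $\xi_i$ is constant on cells and has mean zero given the earlier phases.

Its values on different cells of one layer are uncorrelated. To see this, condition also on which cell of that layer each episode visits. These values then have mean zero and depend on disjoint sets of episodes.

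Define

$$
S=\sum_{i=0}^{L+1}E\|P_{i-1}\xi_i\|^2,\qquad \Gamma=\ell^2\|\beta\|^2+S .
$$

Unroll (B.6). The operators $K$ and $P_i$ do not increase the norm, and the noise terms of different phases are orthogonal in expectation. Hence

$$
E\|e_0\|^2\le\Gamma,\qquad E\|e_i-\xi_i\|^2\le\Gamma\quad(0\le i\le L+1). \tag{B.7}
$$

(2) *The size of the noise.* From any state $y\in Y_t$,

$$
E\Big[\Big(\sum_{s\ge t}r_s\Big)^2\ \Big|\ y\Big]\le E\Big[\sum_{s\ge t}r_s\big(1+2V(y_{s+1})\big)\ \Big|\ y\Big]\le3 .
$$

The $\delta_t^*$ are martingale differences. Thus $\sigma^2(y)=E[(\delta_t^*)^2\mid y_t=y]$ satisfies $G\sigma^2\le3$.

Put $a_i=\sum_{j<H}\lambda_i^{2j}P^j\sigma^2$. Then $a_i\le3$. Also, $a_i/(3\cdot2^i)$ is admissible, because $\sum_{j<H}\lambda_i^{2j}\le2^i$.

Define the deterministic functions

$$
\phi_i(y)=E\,e_i(y)^2,\qquad q_i=a_i+P_i\phi_{i+1}+\beta^2 .
$$

By the first line of (B.5) and the inequalities of Jensen and Minkowski, each phase increases $\max_y(EU(y)^2)^{1/2}$ by at most $\sqrt3$. Since $U\ge0$, it follows that $\phi_i\le4\ell^2$ and $q_i\le5\ell^2$.

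The second line of (B.5) gives $E[(R-KV(A))^2\mid y_t\in A]\le3Kq_i(A)$. The binomial count $m=m(A)$ satisfies

$$
E[\mathbf 1_{m>0}/m]\le2E[1/(m+1)]\le2/(N_0\mu(A)).
$$

Therefore

$$
E\,\xi_i(A)^2\le\frac{6Kq_i(A)}{N_0\mu(A)}\le24\varepsilon\,Kq_i(A). \tag{B.8}
$$

(3) *Averaging of the noise.* For a state $y$ lying $j\ge0$ layers before a cell $A$, put $x_A(y)=\sum_{z\in A}p(y,z)/\mu(A)$. This is the $\mu$-mean of $h(y,\cdot)$ on $A$, and it is at most $4D$. Since $x^2\le5D\psi(x)$ on $[0,4D]$ and $\psi$ is convex,

$$
\sum_y\mu(y)x_A(y)^2\le5D\,Kb_j(A).
$$

The cells of a layer have uncorrelated noise. With (B.8), this gives

$$
E\|P^j\xi_i\|^2=\frac1H\sum_A\mu(A)^2\,E\xi_i(A)^2\sum_y\mu(y)x_A(y)^2\le30\varepsilon\langle b_j,Kq_i\rangle .
$$

Let $g^{(i)}$ be the function $g_u$ of Lemma 1 for $u=2^{i-1}$. We have $b_0\le(g^{(0)})^2$, and for $i\ge1$,

$$
(1-\lambda_{i-1})\sum_{j\ge1}\lambda_{i-1}^{j-1}b_j\le\min\{1,Hc/2^{i-1}\}\le(g^{(i)})^2 .
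$$

By convexity of the squared norm,

$$
E\|P_{i-1}\xi_i\|^2\le30\varepsilon\,\langle(g^{(i)})^2,Kq_i\rangle . \tag{B.9}
$$

(4) *The feedback.* Fix $i$, and write $g=g^{(i)}$ and $\alpha_i=\|g-Kg\|^2$. We use $g(y)^2\le2g(y')^2+2(g(y)-g(y'))^2$ twice. First let $y,y'$ be independent samples from the same cell. Then let them be $y_t,y_{t+j}$, with $j$ geometric of mean $2^k$. For $\phi\ge0$ and $k\le L$, this gives

$$
\langle g^2,K\phi\rangle\le2\langle g^2,\phi\rangle+4\|\phi\|_\infty\alpha_i,
$$

$$
\langle g^2,P_k\phi\rangle\le2\langle g^2,\phi\rangle+32\cdot2^{k-i}\|\phi\|_\infty\Phi ,
$$

where the second line uses (B.1). We also have $\langle g^2,a_k\rangle\le24\cdot2^{k-i}\Phi$ by (B.1), and $\langle g^2,\beta^2\rangle\le\Gamma$.

Put $X_k=\langle g^2,Kq_k\rangle$ for $i\le k\le L+1$, and $X_{L+2}=0$. By (B.7) and (B.8),

$$
\langle g^2,\phi_{k+1}\rangle\le48\varepsilon X_{k+1}+2\Gamma\qquad(k\le L).
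$$

For $k=L+1$ the term $P_k\phi_{k+1}$ is absent. Combining these bounds gives, for $i\le k\le L+1$,

$$
X_k\le192\varepsilon X_{k+1}+C\big(\Gamma+\ell^2\alpha_i+2^{k-i}\ell^2\Phi\big).
$$

Since $192\varepsilon\le1/4$, iteration yields

$$
X_i\le C(\Gamma+\ell^2\alpha_i+\ell^2\Phi). \tag{B.10}
$$

(5) *Conclusion.* Let $\bar\alpha$ be the mean of the $\alpha_i$. Summing (B.9) over $i$ and using (B.10),

$$
S\le\frac C{C_0}\Big(S+\ell^2\big(\|\beta\|^2+\bar\alpha+\Phi\big)\Big).
$$

Choose $C_0\ge2C$. Since $S$ is finite, $S\le\ell^2(\|\beta\|^2+\bar\alpha+\Phi)$.

The functions $V$ and $g^{(i)}$ are value functions that do not depend on the aggregation. Averaging over the aggregation and using (B.7) gives $E\|e_0\|^2\le\ell^2(3\alpha+\Phi)$.

Truncation at 1 does not increase the error. The event that the two runs differ adds at most $1/N\le2\Phi$. □

**[Lemma 5]** Let $\Lambda=\lceil8\log_2(4nN)\rceil$. Then $M_N\ge\Phi_N/(1024\Lambda^5)$.

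≪Proof≫ Here $c$ and $\Phi$ are taken at resolution $N$. From $\Lambda\le17nN$ and $\Phi\ge1/(2N)$ we have

$$
n^22^{-\Lambda}\le\Phi/(96\Lambda^2). \tag{B.11}
$$

For $A\subset Y$, let $\operatorname{cap}(A)$ be the probability that an episode meets $A$. For $y\in A$, let $w_A(y)$ be the probability that the chain from $y$ visits no later state of $A$. Put $w_A=0$ elsewhere. This is the last-exit form of the equilibrium charge [Chung 73].

Decomposing by the last visit shows that $Gw_A(y)$ is the probability of meeting $A$ from $y$. In particular, $w_A$ is admissible and $Gw_A=1$ on $A$. In the same way, $\sum_y\mu(y)w_A(y)=\operatorname{cap}(A)$.

(1) *Choice of scales.* The variable $\max_tc(y_t)$ lies in $[1/(N+1),1]$. Hence some $u\in\{2^{-1},\dots,2^{-\Lambda}\}$ satisfies $u\operatorname{cap}\{c\ge u\}\ge\Phi/(2\Lambda)$. With $w=w_{\{c\ge u\}}$,

$$
\frac\Phi{2\Lambda}\le\sum_z\mu(z)w(z)c(z)
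\le\frac1H\sum_{y,z}\mu(y)w(z)p(y,z)\min\Big\{1,\frac{p(y,z)}{N\mu(z)}\Big\}.
$$

The pairs with $p(y,z)<2^{-\Lambda}$ contribute at most $n2^{-\Lambda}\le\Phi/(4\Lambda)$. Divide the other pairs into $\Lambda$ dyadic ranges $\theta\le p(y,z)\le2\theta$. For one value of $\theta$, the definitions

$$
A_z=\{y:p(y,z)\ge\theta\},\qquad s_z=\min\Big\{1,\frac\theta{N\mu(z)}\Big\}
$$

then give

$$
\frac1H\sum_y\mu(y)\sum_{z:\,y\in A_z}\theta w(z)s_z\ge\frac\Phi{16\Lambda^2}. \tag{B.12}
$$

(2) *Thinning.* After entering $A_z$, the chain reaches $z$ with probability at least $\theta$. Writing $w_z=w_{A_z}$, we obtain

$$
Gw_z\le p(\cdot,z)/\theta,\qquad \operatorname{cap}(A_z)\le\mu(z)/\theta .
$$

Put each $z$ into a set $Z$ independently with probability $\theta w(z)$. Then $F(y)=\sum_{z\in Z}Gw_z(y)$ is a sum of independent variables in $[0,1]$, with mean at most $Gw(y)\le1$. Thus $E2^{F(y)}\le e$, and $\max_yF(y)>\Lambda$ has probability at most $3n2^{-\Lambda}$.

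The variable

$$
\Theta=\frac1H\sum_y\mu(y)\sum_{z\in Z:\,y\in A_z}s_z
$$

is at most $n$, and its mean is the left side of (B.12). By (B.11), we can fix $Z$ with $F\le\Lambda$ everywhere and $\Theta\ge\Phi/(32\Lambda^2)$. Each state then belongs to at most $\Lambda$ of the sets $A_z$ with $z\in Z$.

(3) *The hard tasks.* We use Assouad's method [Tsybakov 09]. For $\omega\in\{-1,1\}^Z$, take Bernoulli rewards with means

$$
\bar r_\omega=\frac1{2\Lambda}\sum_{z\in Z}\Big(1+\frac{\omega_z\sqrt{s_z}}2\Big)w_z .
$$

These are tasks, since $\bar r_\omega\le G\bar r_\omega\le3/4$. Also, $\bar r_\omega\ge w_z/(4\Lambda)$ for each $z\in Z$.

Flipping $\omega_z$ changes the mean reward by $\sqrt{s_z}\,w_z/(2\Lambda)$ in absolute value. It therefore changes the value by $\sqrt{s_z}/(2\Lambda)$ throughout $A_z$.

The Kullback–Leibler divergence between Bernoulli laws with means $a$ and $a'$ is at most $(a-a')^2/(a'(1-a'))$. Hence the divergence between the two laws of all $N$ episodes is at most

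$$
\frac{4Ns_z\operatorname{cap}(A_z)}\Lambda\le\frac4\Lambda\le\frac12 .
$$

By Pinsker's inequality, their total variation distance is at most $1/2$. At any $y\in A_z$, the mean squared errors of an estimator under these two tasks therefore sum to at least

$$
\frac12\cdot\frac12\Big(\frac{\sqrt{s_z}}{2\Lambda}\Big)^2=\frac{s_z}{16\Lambda^2}.
$$

For uniform $\omega$, the mean squared error at $y$ is thus at least $s_z/(32\Lambda^2)$ for every $z\in Z$ with $y\in A_z$. There are at most $\Lambda$ such $z$. Summing over $y$ with weights $\mu(y)/H$ gives $M_N\ge\Theta/(32\Lambda^3)$. □

### B·1 The proof of the theorem

≪Proof≫ (a) Apply Lemma 3 to each layer with the kernel of Lemma 2. For a value function $f$,

$$
E\|f-Kf\|^2\le C(L+1)\Phi_D+3/D .
$$

By (4), $1/D\le2\Phi_D$, so (5) follows. The kernels are computed by matrix products, and each layer needs $\lceil D\ln(2n)\rceil$ rounds of the construction in Lemma 3.

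(b) If $N_0<C_0\ell$, then $N\le C\ell^2$. In this case (4) gives $\Phi_N\ge1/(C\ell^2)$, and the claim holds because the error is at most 1.

Otherwise $D=N_0/(C_0\ell)$ and $1\le N/D\le2C_0\ell^2$. By part (a), Lemma 4 and (4),

$$
E\|\hat V-V\|^2\le C\ell^3\Phi_D\le C\ell^5\Phi_N .
$$

(c) This is Lemma 5.

Finally, Fig. 1 with its random aggregation is one of the estimators allowed in (2). Parts (b) and (c) therefore give (1). □
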